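# Maps That Preserve Wasserstein Barycenters and Tangential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target measure can be replicated by weighted control measures in two ways: as their Wasserstein barycenter, or through the tangential projection of Gunsilius, Hsieh and Lee. Synthetic control methods need such a replication to survive a map that acts on all the measures. We determine which continuous maps from the 2-Wasserstein space over $\mathbb R^d$, $d\ge2$, to the one over $\mathbb R^m$ have this property. The two kinds of replication are preserved by the same maps if and only if $m<3d$. In general, a map that preserves tangential replication preserves barycenters exactly when it satisfies a family of Bell inequalities. These inequalities force the map to be an explicit resampling scheme when $m<d(d+2)$, and this threshold is sharp for every $d\geq 2$.

## 1. Introduction

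Weights that replicate one unit by several others are often estimated in one setting and used in another. The synthetic control method fits them before an intervention and applies them afterwards (Abadie et al., 2010). For vector outcomes, the models that justify this step are easy to describe: the maps that commute with weighted averages are the affine maps.

For multivariate distributions there are two competing notions of a weighted average. Bonneel et al. (2016) fit a Wasserstein barycenter of the controls to the target. Gunsilius, Hsieh and Lee (2022) replace that bilevel problem by a regression in the tangent space at the target, and use the resulting weights for synthetic controls. We ask which maps play the role of the affine maps for each notion. In particular, do the two kinds of weights remain valid under the same models?

We answer this for continuous maps from measures on $\mathbb R^d$, $d\ge2$, to measures on $\mathbb R^m$. Let $\mathsf T$ be the class that preserves exact tangential fits and $\mathsf B$ the class that preserves barycenters. Let $\mathsf R$ be the class of *resampling maps*, which essentially fill a panel with independent draws from the measure and repeat some draws at random. Our main result, Proposition 3.2, gives the following picture.

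| Outcome dimension | Relation between the classes |
|---|---|
| $m<3d$ | $\mathsf R=\mathsf B=\mathsf T$ |
| $3d\le m<d(d+2)$ | $\mathsf R=\mathsf B\subsetneq\mathsf T$ |
| $m\ge d(d+2)$ | $\mathsf R\subsetneq\mathsf B\subsetneq\mathsf T$ |

Proposition 3.1 characterizes $\mathsf B$ in all three regimes. Once $m\ge3d$, a map can preserve all distances and all tangential weights and still fail to preserve a barycenter of three controls.

The closest earlier result is the identification theorem of Gunsilius (2022), who shows on the real line that surjective scaled isometries preserve synthetic control weights. Kurisu et al. (2025) assume that barycentric fits persist in a geodesic space and give sufficient conditions for this. Kloeckner (2010) classified the bijective isometries of Euclidean Wasserstein spaces. Gehér et al. (2022), Lenze (2026) and Alattar et al. (2026) treat other base spaces. A bijective isometry preserves barycenters automatically, so the distinction studied here does not arise in these works. For a fixed configuration, it is known that the tangential equation need not characterize the barycenter (Álvarez-Esteban et al., 2016; Werenski et al., 2022). We know of no earlier characterization of the maps that preserve barycenters.

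The argument has three steps. We first put every map that preserves geodesics into a normal form. We then use linear programming duality to show that such a map preserves barycenters exactly when certain inner products obey inequalities valid for jointly distributed random variables. Finally, we determine when these inequalities force a joint distribution to exist. Proofs are in the appendix.

## 2. Methodology

### 2.1. The 2-Wasserstein space

Let $\mathcal W_2(\mathbb R^d)$ be the space of probability measures with finite second moment, with distance $W_2$. We write $\mu(P)$ for the mean of $P$, $M_2(P)$ for its second moment, and $P^\circ$ for its centered translate. Then
$$W_2^2(P,Q)=|\mu(P)-\mu(Q)|^2+W_2^2(P^\circ,Q^\circ).\tag{2.1}$$
Geodesics have constant speed, possibly zero. We use three standard facts (Ambrosio et al., 2008, Chapter 6, Proposition 7.1.3, Lemma 7.2.1 and Theorem 7.2.2).

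- **(F1)** The geodesics are the curves $\operatorname{Law}((1-t)X+tX')$ with $(X,X')$ an optimal coupling. The optimal plan from an interior point of a geodesic to any other point on it is unique and induced by a map.
- **(F2)** A plan is optimal if and only if its support lies in the subdifferential of a proper lower semicontinuous convex function. In particular, the support of an optimal plan is monotone.
- **(F3)** If the marginals converge in $W_2$, optimal plans converge along a subsequence to an optimal plan.

### 2.2. Tangential fits and barycentric fits

Consider a target $P_0$, controls $P_1,\dots,P_J$, and weights $\lambda$ in the simplex. For an optimal plan $\gamma_{0j}$ from $P_0$ to $P_j$, let $b_j(x)$ be the conditional mean of the second coordinate given that the first equals $x$. The tangential weights of Gunsilius, Hsieh and Lee (2022) minimize
$$L(\lambda)=\Big\|\sum_{j=1}^J\lambda_j(b_j-\mathrm{Id})\Big\|^2_{L^2(P_0)}.$$
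We call the configuration a *tangential fit* if $L(\lambda)=0$ for some choice of optimal plans. We call it a *barycentric fit* if $P_0$ minimizes $\sum_j\lambda_jW_2^2(\cdot,P_j)$.

The minimal value has the multimarginal form (Agueh and Carlier, 2011)
$$\min_P\sum_j\lambda_jW_2^2(P,P_j)=\sum_j\lambda_jM_2(P_j)-K_\lambda(P_1,\dots,P_J),\tag{2.2}$$
where $K_\lambda$ is the maximum of $\mathbb E|\sum_j\lambda_jY_j|^2$ over all couplings with $Y_j\sim P_j$. This follows by gluing optimal couplings $(X,Y_j)$ and replacing $X$ by $\sum_j\lambda_jY_j$. At a barycenter the replacement cannot lower the cost, so $X=\sum_j\lambda_jY_j$ almost surely. Hence every barycentric fit is a tangential fit. We write $K$ for $K_\lambda$ with all weights equal to one.

Let $\mathsf T(d,m)$ be the set of continuous maps $\Phi:\mathcal W_2(\mathbb R^d)\to\mathcal W_2(\mathbb R^m)$ that send every tangential fit to a tangential fit with the same weights. Define $\mathsf B(d,m)$ likewise with barycentric fits. The map $\Phi$ need not be injective, surjective, or a pushforward.

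### 2.3. Frame maps and resampling maps

Let $V$ be a Euclidean space with a distinguished vector $\mathbf 1$, and put $\kappa=|\mathbf 1|$. A *frame* is a tuple $a=(a_1,\dots,a_k)$ of pairwise orthogonal vectors, zeros allowed, with sum $\mathbf 1$. A set $\mathcal A$ of frames is *acute* if $\langle a_i,a'_l\rangle\ge0$ for all $a,a'\in\mathcal A$ and all $i,l$.

Since $\sum_l\langle a_i,a_l'\rangle=|a_i|^2$, expanding the square gives
$$\Big|\sum_ia_i\otimes x_i-\sum_la'_l\otimes x'_l\Big|^2=\sum_{i,l}\langle a_i,a_l'\rangle\,|x_i-x'_l|^2\tag{2.3}$$
for all $x_i,x'_l\in\mathbb R^d$. For spectral projections of matrices this is the computation of Hoffman and Wielandt (1953); see also Biane and Voiculescu (2001, Theorem 1.5).

A *frame map* is a map of the form
$$\Phi(P)=\operatorname{Law}\Big(\xi+S\mu(P)+U\sum_{i=1}^ka_i\otimes\big(X_i-\mu(P)\big)\Big),\tag{2.4}$$
with the following ingredients:

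- $S$ is an $m\times d$ matrix and $U:V\otimes\mathbb R^d\to\mathbb R^m$ is a linear isometric embedding, so that $d\dim V\le m$.
- $a$ is a random frame whose law has acute support $\mathcal A$.
- $\xi$ is a square-integrable random vector, and $\xi-\mathbb E\xi$ is orthogonal to the range of $U$.
- $X_1,\dots,X_k$ are independent draws from $P$, independent of $(\xi,a)$.

The *events* are the partial sums $\sum_{i\in I}a_i$ with $a\in\mathcal A$. We denote their set by $\mathcal E$ and always take $V$ to be its span.

A *resampling map* is a frame map that has a representation in which $V$ is a subspace of $L^2(T)$ for a finite weighted set $T$, the vector $\mathbf 1$ is the constant function, and all events are indicators. A frame is then a partition of $T$, and $\sum_ia_i\otimes X_i$ is a panel indexed by $T$ that carries one independent draw on each block. The map $P\mapsto P\otimes P$ is an example. So is a panel in which an individual redraws her outcome at random dates. We allow $T$ to be empty, which covers $\kappa=0$, and denote the class by $\mathsf R(d,m)$.

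### 2.4. A normal form

**Proposition 2.1.** *Let $d\ge2$ and let $\Phi:\mathcal W_2(\mathbb R^d)\to\mathcal W_2(\mathbb R^m)$ be continuous. The following are equivalent, and they hold if $\Phi\in\mathsf B(d,m)$:*

1. *$\Phi\in\mathsf T(d,m)$;*
2. *$\Phi$ maps geodesics to geodesics;*
3. *$\Phi$ is a frame map.*

*A frame map satisfies*
$$W_2^2(\Phi(P),\Phi(Q))=|S(\mu(P)-\mu(Q))|^2+\kappa^2W_2^2(P^\circ,Q^\circ).\tag{2.5}$$
*Moreover, for given optimal plans $\gamma_{0j}$ there are optimal plans between the images whose tangential objective is*
$$|S\delta|^2+\kappa^2\big(L(\lambda)-|\delta|^2\big),\qquad\delta=\sum_j\lambda_j\mu(P_j)-\mu(P_0).\tag{2.6}$$

The proof uses statement 1 only for two absolutely continuous controls and a target on the geodesic between them. It relies on the fact that particles can move without colliding when $d\ge2$. Cavagnari et al. (2023) use the same fact to study geodesically convex functionals.

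**Corollary 2.1.** *If $d\geq2$ and $m<2d$, every $\Phi\in\mathsf T(d,m)$ has the form*
$$\Phi(P)=\operatorname{Law}\big(\xi+S\mu(P)+R(X-\mu(P))\big),$$
*where $X\sim P$ is independent of $\xi$, $R^\top R=\kappa^2I$, and $R^\top(\xi-\mathbb E\xi)=0$. If $m<d$, then $R=0$. If $m=d$, then $R=0$ or $\xi$ is constant.*

The assumption $d\ge2$ is needed. On the line, barycenters are averages of quantile functions, so they are preserved by $F^{-1}(t)\mapsto F^{-1}(t)-F^{-1}(1-t)$. This map is neither constant nor injective on centered measures, so it violates (2.5).

## 3. Maps that preserve barycenters

If $\kappa=0$, a frame map only translates a fixed law by an affine function of the mean, and it lies in all three classes. Otherwise we dilate $\mathbb R^m$ so that $\kappa=1$. Put
$$\Sigma=\Big\{\sum_ia_i\otimes y_i:\ a\in\mathcal A,\ y_1,\dots,y_k\in\mathbb R^d\Big\}.$$
To $z=\sum_ia_i\otimes y_i\in\Sigma$ we attach the probability measure $\nu_z=\sum_i|a_i|^2\delta_{y_i}$. By (2.3), $W_2(\nu_z,\nu_{z'})\le|z-z'|$. In particular, $\nu_z$ does not depend on how $z$ is written.

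**Proposition 3.1** (Bell criterion). *A frame map with $\kappa=1$ preserves all barycentric fits with $J$ controls if and only if*
$$|z_1+\dots+z_J|^2\le K(\nu_{z_1},\dots,\nu_{z_J})\qquad\text{for all }z_1,\dots,z_J\in\Sigma.\tag{3.1}$$

To interpret this, regard a frame as an experiment with outcome probabilities $|a_i|^2$. The numbers $\langle a_i,a_l'\rangle$ give a joint distribution for each *pair* of experiments, so (3.1) always holds for $J=2$. It holds for every $J$ if these pairwise distributions come from a single joint distribution. It is therefore an inequality of the type introduced by Bell (1964). See Pitowsky (1991) for the underlying polytopes and Tsirelson (1980) for violations by inner products.

Because the $y_i$ lie in $\mathbb R^d$, barycenters test only Bell inequalities given by quadratic forms of rank at most $d$. This is the source of the second threshold below.

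**Proposition 3.2** (Sharp thresholds). *Let $d\ge2$ and $m\ge1$. Then $\mathsf R(d,m)\subseteq\mathsf B(d,m)\subseteq\mathsf T(d,m)$, and*
$$\mathsf B(d,m)=\mathsf T(d,m)\iff m<3d,\qquad\quad\mathsf R(d,m)=\mathsf B(d,m)\iff m<d(d+2).$$

## 4. Examples and Application

### 4.1. Example: frames built on a simplex

One family of maps shows that both thresholds are sharp. Fix $n\ge3$. Put $p=1/2$ if $n=3$, and $p=(2+\eta)/n$ with $\eta=n^{-2}$ if $n\ge4$.

In $V=\mathbb R^n$ choose a unit vector $\mathbf 1$. In its orthogonal complement choose the vertices $f_1,\dots,f_n$ of a regular simplex centered at zero, with $|f_j|^2=p(1-p)$. Set $e_j=p\mathbf 1+f_j$ and
$$\Psi_n(P)=\operatorname{Law}\big(e_\tau\otimes X_1+(\mathbf 1-e_\tau)\otimes X_2\big)\in\mathcal W_2(\mathbb R^{nd}),$$
where $\tau$ is uniform on $\{1,\dots,n\}$ and independent of the two draws. The events satisfy
$$e_1+\dots+e_n=np\,\mathbf 1,\qquad np\notin\mathbb Z,\tag{4.1}$$
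which is impossible for indicators. Their inner products are the degree-two pseudo-moments used by Grigoriev (2001) for the knapsack problem.

**Proposition 4.1.** *Let $d\ge2$ and $n\ge3$.*

1. *$\Psi_n$ is a frame map that preserves all distances. It is not a resampling map, even if $\mathbb R^{nd}$ is embedded in a larger space.*
2. *$\Psi_n$ preserves all barycentric fits with at most $n-1$ controls.*
3. *If $d\ge n-1$, it fails to preserve some barycentric fit with $n$ controls.*
4. *If $d\le n-2$, it preserves all barycentric fits.*

Two controls suffice to test membership in $\mathsf T$. By parts 2 and 3, no number of controls that is independent of the dimensions suffices for $\mathsf B$.

### 4.2. Example: three controls

The failure for $n=3$ can be checked by hand. Let $u_1,u_2,u_3\in\mathbb R^d$ be unit vectors with sum zero, let $P_j=\frac12(\delta_{u_j}+\delta_{-u_j})$, and take equal weights. Since $|\pm u_1\pm u_2\pm u_3|^2\in\{0,4\}$, we have $K(P_1,P_2,P_3)=4$. By (2.2), a barycenter has cost $20/36$. Its image under $\Psi_3$ has the same cost.

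Put $\theta_l=2f_l$. The measure $\Psi_3(P_j)$ spreads half its mass uniformly over $\pm\mathbf 1\otimes u_j$ and half over the six points $\pm\theta_l\otimes u_j$. Couple the first halves optimally as before. Couple the second halves as $\pm(\theta_{\tau+j}\otimes u_j)_{j\le3}$, with indices modulo 3. Since
$$\Big|\sum_j\theta_{\tau+j}\otimes u_j\Big|^2=3+6\cdot\tfrac14=\tfrac92,$$
the images have $K\ge17/4$, and their barycenters have cost at most $19/36$. The image of the barycenter is therefore not a barycenter. Both costs are continuous, so the gap persists when the controls are smoothed by a small Gaussian.

### 4.3. Application: synthetic controls

Suppose the untreated outcome distribution of unit $j$ at time $t$ is $\Phi_t(P_j)$, where $P_j$ is a latent distribution on $\mathbb R^d$ and $P_0$ is a barycenter of the controls. We ask when the barycentric counterfactual is correct for every such configuration.

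If latent and observed dimensions agree, Corollary 2.1 supplies a converse to the scaled isometry condition of Gunsilius (2022). Either $\Phi_t$ acts on centered laws by a rotation or reflection and a dilation, or it retains only the mean. Changing the unit of a single coordinate is not admissible, and neither is adding independent noise. The case $m<d$ also rules out passing to a marginal.

If $m\ge3d$, preserving distances is no longer enough. Take the controls of Section 4.2, with $\Phi_t(P)=\operatorname{Law}(\mathbf 1\otimes X)$ before the intervention and $\Phi_t=\Psi_3$ afterwards. All pairwise distances are constant in time, and the tangential fit is exact in every period with the same weights. The barycentric fit is exact before the intervention, yet the barycentric counterfactual is wrong.

## 5. Conclusion

Tangential and barycentric fits are preserved by the same models exactly when the outcome dimension is less than three times the latent dimension. Below dimension $d(d+2)$, the models that preserve barycenters are the resampling maps. From that dimension on there are others, and our description of them is the system (3.1). These results concern maps that are valid for all targets and controls. A map outside these classes may still preserve the fit of a particular data set.

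## Appendix A. Proofs from the main text

**Lemma A.1.** *Let $O$ be an open Euclidean ball, and let $F:O\to\mathcal W_2(\mathbb R^m)$ map linearly parametrized segments to geodesics. There is a random affine map $Y$, with square-integrable coefficients, such that $(Y(x),Y(y))$ is an optimal coupling of $F(x)$ and $F(y)$ for all $x,y\in O$. The law of such a lift $Y$ is determined by the restriction of $F$ to any nonempty open subset of $O$.*

*Proof.* Center $O$ at zero. By (F1), the function $q=M_2\circ F$ is a polynomial of degree at most two along every segment. Along the segment from $x$ to $y$, its quadratic coefficient is $W_2^2(F(x),F(y))$.

Coordinatewise interpolation shows that $q$ is a polynomial on a box around zero. Restricting to lines shows that its degree is at most two, and the identity extends along rays to $O$. If $q_2$ is its quadratic part, then
$$W_2^2(F(x),F(y))=q_2(x-y).$$

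Let $Z\sim F(0)$. Apply (F1) to the segment from $-x$ to $x$. It gives a unique optimal map $T_x$ from $F(0)$ to $F(x)$, and $v_x=T_x(Z)-Z$ satisfies $v_{-x}=-v_x$ and $\|v_x\|_{L^2}^2=q_2(x)$. Every coupling costs at least the optimum, so
$$\|v_x-v_y\|_{L^2}^2\ge q_2(x-y),\qquad\|v_x+v_y\|_{L^2}^2\ge q_2(x+y).$$
By the parallelogram law, the left sides and the right sides have the same sum. Hence both are equalities, and $\langle v_x,v_y\rangle$ is the bilinear form of $q_2$. It follows that $x\mapsto v_x$ is the restriction of a linear map, and $Y(x)=Z+v_x$ is a lift.

For uniqueness, fix $x$ in the open subset and a basis $(h_i)$ of sufficiently short vectors. By (F1), $Y(x+h_i)$ is almost surely the image of $Y(x)$ under the unique optimal map from $F(x)$ to $F(x+h_i)$. This determines the joint law of $Y(x)$ and the $Y(x+h_i)$, and hence the law of $Y$. ∎

### Proof of Proposition 2.1

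*Step 1: Statement 2 follows from statement 1, and from $\Phi\in\mathsf B$.* Assume statement 1, and let $(\rho_t)$ be a geodesic with absolutely continuous endpoints. Let $c(s,t)$ be the maximum of $\mathbb E\langle Z,Z'\rangle$ over couplings of $\Phi(\rho_s)$ and $\Phi(\rho_t)$. This function is symmetric and continuous.

For $r<s<t$, the target $\rho_s$ and the controls $\rho_r,\rho_t$ form a tangential fit with weights proportional to $t-s$ and $s-r$. So do their images. Taking the inner product of the equation $\sum_j\lambda_jb_j=\mathrm{Id}$ with $\mathrm{Id}$ gives
$$(t-r)\,c(s,s)=(t-s)\,c(s,r)+(s-r)\,c(s,t).$$
Thus all left and right difference quotients of $c(s,\cdot)$ at $s$ agree, and $c(s,\cdot)$ is affine. By symmetry and continuity, $c(s,t)=c_0+c_1(s+t)+c_2st$. Therefore $W_2^2(\Phi(\rho_s),\Phi(\rho_t))=c_2(s-t)^2$.

For an arbitrary geodesic and $0<r<t<1$, approximate $\rho_r$ and $\rho_t$ by absolutely continuous measures. By (F1) and (F3), the connecting geodesics converge to $\rho|_{[r,t]}$, whose image is therefore a geodesic. Letting $r\to0$ and $t\to1$ gives statement 2.

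Now let $\Phi\in\mathsf B$. By the triangle inequality, the barycenters of $Q_0,Q_1$ with weights $1-t,t$ are the points at distance $tW_2(Q_0,Q_1)$ from $Q_0$ and $(1-t)W_2(Q_0,Q_1)$ from $Q_1$. Apply this to $\rho_t$ between $\rho_0,\rho_1$, and to $\rho_r$ between $\rho_0,\rho_t$. It gives $W_2(\Phi(\rho_r),\Phi(\rho_t))=(t-r)W_2(\Phi(\rho_0),\Phi(\rho_1))$, which is statement 2.

*Step 2: Frame maps satisfy (2.5), (2.6) and statement 1.* Draw independent pairs $(X_i,X_i')$ from an optimal plan between $P$ and $Q$, and insert them in (2.4) with the same $(\xi,a)$. The cost of this *lifted plan* is the right side of (2.5).

For the reverse inequality, use (2.1) and project onto the range of $U$. It remains to bound the cost of any coupling of $\sum_ia_i\otimes X_i$ and $\sum_la_l'\otimes X_l'$, where the draws now come from $P^\circ$ and $Q^\circ$. By gluing, realize $(a,X)$ and $(a',X')$ on one probability space. The measure
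$$\mathbb E\sum_{i,l}\langle a_i,a'_l\rangle\,\delta_{(X_i,X'_l)}$$
is nonnegative and has marginals $\kappa^2P^\circ$ and $\kappa^2Q^\circ$. By (2.3), the cost is at least $\kappa^2W_2^2(P^\circ,Q^\circ)$. This proves (2.5) and shows that lifted plans are optimal.

Let $(Z_0,Z_j)$ be the lift of $\gamma_{0j}$, using the same $(\xi,a,X)$ for all $j$. Then
$$\zeta_j:=\mathbb E[Z_j\mid\xi,a,X]=\xi+S\mu(P_j)+U\sum_ia_i\otimes\big(b_j(X_i)-\mu(P_j)\big).$$
The value of $Z_0$ determines $\xi$ and $\sum_ia_i\otimes X_i$. If $\sum_ia_i\otimes x_i=\sum_la_l'\otimes x_l'$, then (2.3) gives $x_i=x'_l$ whenever $\langle a_i,a_l'\rangle>0$. A second use of (2.3) gives $\sum_ia_i\otimes b_j(x_i)=\sum_la'_l\otimes b_j(x'_l)$.

So $\zeta_j$ is constant on the level sets of $Z_0$, and $\zeta_j=\mathbb E[Z_j\mid Z_0]$. With $v=\sum_j\lambda_jb_j-\mathrm{Id}$, which has mean $\delta$ under $P_0$, we obtain
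$$\sum_j\lambda_j\zeta_j-Z_0=S\delta+U\sum_ia_i\otimes(v(X_i)-\delta).$$
Its squared $L^2$ norm is (2.6). This vanishes when $L(\lambda)=0$, which proves statement 1.

*Step 3: A global lift.* From now on assume statement 2. Fix an even $N\ge2m+2$. For $x\in(\mathbb R^d)^N$, put $F(x)=\Phi(N^{-1}\sum_\alpha\delta_{x_\alpha})$. Call $x,y$ *matched* if $N^{-1}\sum_\alpha\delta_{(x_\alpha,y_\alpha)}$ is an optimal plan.

Let $\mathcal U$ be the set of $x$ with distinct entries. Any two points of a sufficiently small ball around $x\in\mathcal U$ are matched, so Lemma A.1 applies on that ball. Lifts on overlapping balls have the same law. The set $\mathcal U$ is connected, because its complement is a finite union of subspaces of codimension $d\ge2$. Hence a single random affine map
$$Y(x)=\xi+\sum_{\alpha=1}^NA_\alpha x_\alpha$$
lifts $F$ near every point of $\mathcal U$. By continuity, $Y(x)\sim F(x)$ for all $x$. Since $F$ is symmetric, uniqueness implies that the law of $Y$ is invariant under permutations of the $A_\alpha$.

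We claim that $(Y(x),Y(y))$ is optimal for every matched pair. Suppose first that $(x+y)/2\in\mathcal U$. Then $F$ maps the segment from $x$ to $y$ to a geodesic. Its speed, computed near the midpoint, is $\|Y(x)-Y(y)\|_{L^2}$, which proves the claim in this case.

In general, (F2) gives $y_\alpha\in\partial\varphi(x_\alpha)$ for a convex $\varphi$. The graph of $\partial\varphi$ is continuously parametrized by the sum of its coordinates, through $z\mapsto(\operatorname{prox}_\varphi z,\ z-\operatorname{prox}_\varphi z)$. We can therefore approximate $(x,y)$ by matched pairs with distinct sums $x_\alpha+y_\alpha$ and pass to the limit.

*Step 4: The coefficients.* Let $Y,Y'$ be two points of the support of the law of the lift. Put $w=\xi-\xi'$ and $D_\alpha=A_\alpha-A'_\alpha$. By Step 3 and monotonicity,
$$\Big\langle w+\sum_\alpha D_\alpha x_\alpha,\ w+\sum_\alpha D_\alpha y_\alpha\Big\rangle\ge0\qquad\text{for all matched }x,y.$$
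We test this on three kinds of pairs.

- Every $x$ is matched with $y=0$. Hence $D_\alpha^\top w=0$.
- The configuration $x=(u,\dots,u)$ is matched with $-x$. Scaling $u$ gives $\sum_\alpha D_\alpha=0$.
- Let $\alpha\ne\beta$, and let $x_\alpha=u$ and $y_\beta=v$ be the only nonzero entries. The pair is matched if $\langle u,v\rangle\le0$, and scaling then gives $\langle u,D_\alpha^\top D_\beta v\rangle\ge0$. Taking $\pm u\perp v$ shows that every nonzero $v$ is an eigenvector of $D_\alpha^\top D_\beta$. Taking $u=-v$ shows that this matrix is a nonpositive multiple of $I$.

Permuting the coefficients of $Y'$, we conclude that
$$(A_\alpha-A'_{\alpha'})^\top(A_\beta-A'_{\beta'})\in\mathbb R_{\le0}\,I\qquad\text{whenever }\alpha\ne\beta,\ \alpha'\ne\beta'.\tag{A.1}$$

Take $Y'=Y$ and four distinct indices. Exchanging $\alpha$ and $\alpha'$ reverses the sign in (A.1), so the product is zero. Differences over disjoint pairs of indices thus have orthogonal ranges in $\mathbb R^m$, and among $m+1$ disjoint pairs one difference vanishes. So every $Y$ in the support has a repeated coefficient $A_*$. If $A_*'$ is a repeated coefficient of $Y'$, then (A.1) makes $(A_*-A_*')^\top(A_*-A_*')$ nonpositive. Hence $A_*$ does not depend on $Y$.

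Put $B_\alpha=A_\alpha-A_*$. At least two of these matrices vanish. Choosing $B_\beta=B'_{\alpha'}=0$ in (A.1) shows that $B_\alpha^\top B'_{\beta'}$ is a nonnegative multiple of $I$ for all $\alpha,\beta'$. Choosing $B'_{\alpha'}=B'_{\beta'}=0$ shows that $B_\alpha^\top B_\beta$ is nonpositive for $\alpha\ne\beta$. Altogether,
$$B_\alpha^\top B'_{\beta}\in\mathbb R_{\ge0}\,I,\qquad B_\alpha^\top B_\beta=0\ \ (\alpha\ne\beta),\qquad\sum_\alpha B_\alpha=\sum_\alpha B'_\alpha,\qquad B_\alpha^\top(\xi-\xi')=0.\tag{A.2}$$
The last relation is $D_\alpha^\top w=0$, after permuting $Y'$ so that $B'_\alpha=0$. By orthogonality, at most $m$ of the $B_\alpha$ are nonzero.

*Step 5: Passing to the limit.* List the nonzero matrices, padded with zeros, as $B_1,\dots,B_m$. Apply an independent uniform permutation to $x$, which does not change $F(x)$. Writing $\bar x$ for the mean of the entries, we get
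$$F(x)=\operatorname{Law}\Big(\xi+S\bar x+\sum_{i=1}^mB_i(x_{\sigma_i}-\bar x)\Big),\qquad S=NA_*+\sum_iB_i,\tag{A.3}$$
where $\sigma_1,\dots,\sigma_m$ are sampled without replacement, independently of $(\xi,B)$.

The law of $\xi$ is $\Phi(\delta_0)$, and $\Phi(\delta_u)$ has mean $\mathbb E\xi+Su$. So neither that law nor $S$ depends on $N$. For a unit vector $u$, the quantity $\sum_i|B_iu|^2=|\sum_iB_iu|^2$ is deterministic. By (A.3) it equals
$$M_2\big(\Phi(\tfrac12\delta_u+\tfrac12\delta_{-u})\big)-M_2(\Phi(\delta_0)).$$
The $B_i$ are therefore bounded uniformly in $N$.

Along a subsequence of the factorials $N$, the laws of $(\xi,B)$ converge weakly. The conditions (A.2) define a closed set of pairs, so they hold for all pairs in the support of the limit. If $P$ has finite support and rational masses, then (A.3) represents $\Phi(P)$ for all large $N$ in the subsequence. In the limit, the $x_{\sigma_i}$ become independent draws from $P$.

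Let $V$ be the span of the matrices $B_i$ that occur in the support of the limit. By (A.2), the equation $B^\top B'=\langle B,B'\rangle I$ defines an inner product on $V$. For this inner product, the tuples $(B_1,\dots,B_m)$ form an acute set of frames, and $U(B\otimes u)=Bu$ is an isometric embedding. The last relation in (A.2) makes all differences of values of $\xi$ orthogonal to the range of $U$. Thus $\Phi$ agrees with a frame map on a dense set. By (2.5) and continuity, they agree everywhere. ∎

### Proof of Corollary 2.1

Since $d\dim V\le m<2d$, we have $\dim V\le1$. Every frame then has at most one nonzero vector, which equals $\mathbf 1$. Put $Ru=U(\mathbf 1\otimes u)$. The last two assertions hold because $R$ is either zero or of rank $d$. ∎

### Proof of Proposition 3.1

By (2.1), a configuration is a barycentric fit exactly when $\mu(P_0)=\sum_j\lambda_j\mu(P_j)$ and the centered measures form a barycentric fit. The constants $S$ and $\mathbb E\xi$ are therefore irrelevant. We may assume that $\mathbb E\xi=0$ and, suppressing $U$, that
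$$\Phi(P)=\operatorname{Law}\Big(\xi+\sum_ia_i\otimes X_i\Big).$$
This map preserves distances and adds $\mathbb E|\xi|^2$ to second moments. By (2.2), it preserves a barycentric fit if and only if
$$K_\lambda(\Phi(P_1),\dots,\Phi(P_J))=\mathbb E|\xi|^2+K_\lambda(P_1,\dots,P_J),\tag{A.4}$$
and the inequality $\ge$ always holds.

*Step 1: Sufficiency.* Write any coupling of the images as $(\xi_j+Z_j)_j$ with $Z_j\in\Sigma$. Then $\mathbb E\,\nu_{Z_j}=P_j$. By orthogonality, Jensen's inequality, and (3.1) applied to the points $\lambda_jZ_j$,
$$\mathbb E\Big|\sum_j\lambda_j(\xi_j+Z_j)\Big|^2\le\mathbb E|\xi|^2+\mathbb E\,K_\lambda(\nu_{Z_1},\dots,\nu_{Z_J}).$$
Choose optimal couplings of the finitely supported measures $\nu_{Z_j}$ measurably, and average them. The result couples the $P_j$, so the last term is at most $K_\lambda(P_1,\dots,P_J)$. This proves (A.4).

*Step 2: Removing the noise.* Conversely, assume (A.4) for equal weights and all controls. Let $\Psi(P)=\operatorname{Law}(\sum_ia_i\otimes X_i)$. Dilate the controls by $r$, divide (A.4) by $r^2$, and let $r\to\infty$. Since $\sqrt K$ is 1-Lipschitz for $W_2$ in each argument, we obtain
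$$K(\Psi(P_1),\dots,\Psi(P_J))=K(P_1,\dots,P_J).\tag{A.5}$$

*Step 3: Choosing controls with unique dual potentials.* Fix $z_j=\sum_ia_i^j\otimes y_i^j\in\Sigma$, and put $\mathcal Y_j=\{y_1^j,\dots,y_k^j\}$. By linear programming duality, $K(\nu_{z_1},\dots,\nu_{z_J})$ is the minimum of $\sum_j\int\psi_j\,d\nu_{z_j}$ over the polyhedron of functions $\psi_j:\mathcal Y_j\to\mathbb R$ with
$$\sum_j\psi_j(y^j)\ge\Big|\sum_jy^j\Big|^2\qquad\text{on }\mathcal Y_1\times\dots\times\mathcal Y_J.$$
Choose a minimizer $\psi$ in a minimal face of this polyhedron, and let $\Gamma$ be the set of tuples at which equality holds. On a minimal face, the active constraints have the same kernel as the full system. This means:

> **(∗)** If $\sum_jh_j(y^j)=0$ on $\Gamma$, then the same holds on the whole product. In particular, every $h_j$ is constant.

It follows that $\Gamma$ projects onto each $\mathcal Y_j$. Otherwise the indicator of a missed point would violate (∗).

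Let $P_1,\dots,P_J$ be the marginals of the uniform distribution on $\Gamma$. By complementary slackness, that distribution attains $K(P_1,\dots,P_J)$. Draw $Y_1,\dots,Y_k$ independently from it, and independently of $a$. The vector $(\sum_ia_i\otimes Y_i^j)_j$ couples the $\Psi(P_j)$ and has value $K(P_1,\dots,P_J)$. By (A.5), this coupling is optimal. Its support contains the finite set
$$\widehat\Gamma=\Big\{\Big(\sum_ia_i^l\otimes g_i^j\Big)_{j\le J}:\ l\le J,\ g_1,\dots,g_k\in\Gamma\Big\}.$$

The uniform distribution on $\widehat\Gamma$ is optimal for its own marginals. Indeed, average the normalized restrictions of the optimal coupling to small balls around the points of $\widehat\Gamma$. This average is dominated by a multiple of an optimal coupling, so it is optimal for its marginals. Now let the radius tend to zero and use the continuity of $K$.

By duality, there are functions $\widehat\psi_j$ on the projections of $\widehat\Gamma$ such that $\sum_j\widehat\psi_j(z^j)\ge|\sum_jz^j|^2$ on the product of these projections, with equality on $\widehat\Gamma$.

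*Step 4: Identifying the lifted potentials.* For $y_1,\dots,y_k\in\mathcal Y_j$, define
$$h_j^l(y_1,\dots,y_k)=\widehat\psi_j\Big(\sum_ia_i^l\otimes y_i\Big)-\sum_i|a_i^l|^2\psi_j(y_i).$$
The vectors of a frame are orthogonal. The equalities on $\Gamma$ and $\widehat\Gamma$ therefore give
$$\sum_jh_j^l(g_1^j,\dots,g_k^j)=0\qquad\text{for all }g_1,\dots,g_k\in\Gamma.$$
Vary one $g_i$ at a time and apply (∗). Since $\Gamma$ projects onto $\mathcal Y_j$, each $h_j^l$ is constant in each variable, and hence constant. Its value at $(y,\dots,y)$ is $\widehat\psi_j(\mathbf 1\otimes y)-\psi_j(y)$, which does not depend on $l$. These constants sum to zero over $j$. Evaluating at $z_j$, with $l=j$, gives
$$\Big|\sum_jz_j\Big|^2\le\sum_j\widehat\psi_j(z_j)=\sum_j\int\psi_j\,d\nu_{z_j}=K(\nu_{z_1},\dots,\nu_{z_J}).\qquad∎$$

### The Bell inequalities for events

Let $\kappa=1$, and let $e_1,\dots,e_n$ be events. Put $p_j=|e_j|^2=\langle e_j,\mathbf 1\rangle$ and $f_j=e_j-p_j\mathbf 1$, and let $G$ be the Gram matrix of the $f_j$. Let $\mathcal C$ be the compact convex set of covariance matrices of random vectors $\chi\in\{0,1\}^n$ with $\mathbb E\chi_j=p_j$. Every $C\in\mathcal C$ has the same diagonal as $G$.

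For $u_j\in\mathbb R^d$, the point $z_j=f_j\otimes u_j$ lies in $\Sigma$, and $\nu_{z_j}$ is the law of $(\chi_j-p_j)u_j$. If $H$ is the Gram matrix of the $u_j$, then (3.1) for these points reads
$$\operatorname{tr}(HG)\le\max_{C\in\mathcal C}\operatorname{tr}(HC).\tag{A.6}$$
Every positive semidefinite $H$ of rank at most $d$ arises in this way.

**Lemma A.2.** *Suppose (3.1) holds for $J=n$, and $G$ has rank at most $d$. Then there is a random vector $\chi\in\{0,1\}^n$ such that the assignment $\mathbf 1\mapsto1$, $e_j\mapsto\chi_j$ extends to a linear isometric embedding of the span of $\mathbf 1,e_1,\dots,e_n$ into $L^2$.*

*Proof.* It suffices to show that $G\in\mathcal C$, which is clear if $G=0$. Otherwise let $\Pi$ be the orthogonal projection onto the range of $G$. The positive semidefinite matrices $H=\Pi H\Pi$ of trace one form a compact convex set, and all of them have rank at most $d$.

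By (A.6) and the minimax theorem, a single $C\in\mathcal C$ satisfies $\operatorname{tr}(HC)\ge\operatorname{tr}(HG)$ for all these $H$. That is, $\Pi C\Pi\succeq G$. But
$$\operatorname{tr}G\le\operatorname{tr}(\Pi C\Pi)\le\operatorname{tr}C=\operatorname{tr}G.$$
Equality in the first place gives $\Pi C\Pi=G$. Since $C\succeq0$, equality in the second gives $C=\Pi C\Pi$. ∎

### Proof of Proposition 4.1

*Step 1: Part 1.* Since $|e_j|^2=p=\langle e_j,\mathbf 1\rangle$, each $(e_j,\mathbf 1-e_j)$ is a frame. For $j\ne l$,
$$q:=\langle e_j,e_l\rangle=\frac{p(np-1)}{n-1}.$$
The inner products between different frames are $q$, $p-q$ and $1-2p+q$. For $n=3$ these are $1/8$, $3/8$ and $1/8$. For $n\ge4$ we have $\eta<q\le p$ and $1-2p\ge-\eta/2$. So the frames are acute, and $\Psi_n$ is a frame map with $\xi=0$ and $Su=\mathbf 1\otimes u$. By (2.5) it preserves distances.

Consider any representation (2.4) of $\Psi_n$, with data $\xi',U',\mathbf 1',\mathcal E'$. Since $\Psi_n(\delta_0)=\delta_0$, we have $\xi'=0$. Fix a unit vector $u$. The image of the centered measure $\varepsilon\delta_{(1-\varepsilon)u}+(1-\varepsilon)\delta_{-\varepsilon u}$ has support
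$$\{U'((e-\varepsilon\mathbf 1')\otimes u):e\in\mathcal E'\}.$$
Letting $\varepsilon\to0$ shows that $\Psi_n$ determines the compact set $\mathcal E'$ up to a linear isometry. It also determines $\mathbf 1'$, which is the unique longest event. So (4.1) holds in every representation, and the events cannot all be indicators.

*Step 2: Part 3.* The matrix $G$ has rank $n-1\le d$. If all barycentric fits with $n$ controls were preserved, Proposition 3.1 and Lemma A.2 would realize the $e_j$ as indicators. This contradicts (4.1).

For $n=3$, part 2 is the case $J=2$ of (3.1), which follows from (2.3), and part 4 is vacuous. Assume from now on that $n\ge4$.

*Step 3: Inequality (A.6) holds for all $H\succeq0$ of rank at most $n-2$.* The kernel of $H$ contains a vector $w$ with $\sum_jw_j=0$ and $\sum_j|w_j|=1$. Put $g_j=|w_j|\le1/2$. We show that
$$C:=G+\eta(1-\eta)(gg^\top-ww^\top)\in\mathcal C.$$
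This suffices, because $\operatorname{tr}(H(C-G))=\eta(1-\eta)\,g^\top Hg\ge0$.

We need a random subset of $\{1,\dots,n\}$ that contains each $j$ with probability $p$, and each pair $j\ne l$ with probability
$$r_{jl}=q+\eta(1-\eta)(g_jg_l-w_jw_l)\ \ge\ q.$$
Put $h_j=p+(1-\eta)g_j$. Then
$$0\le h_j\le\frac{2+\eta}4+\frac{1-\eta}2\le1,\qquad\sum_jh_j=3,\qquad\sum_{l\ne j}r_{jl}=p+\eta h_j.$$
The polytope $\{h\in[0,1]^n:\sum_jh_j=3\}$ has integer vertices. Hence some random three-element set contains each $j$ with probability $h_j$. Let $h_{jl}$ be the probability that it contains both $j$ and $l$, so that $\sum_{l\ne j}h_{jl}=2h_j$.

Give the three-element sets $\eta$ times this distribution. Give each two-element set $\{j,l\}$ the mass $r_{jl}-\eta h_{jl}\ge q-\eta>0$. The two-element sets containing $j$ then have total mass $p-\eta h_j$. All two-element sets together have mass $(np-3\eta)/2=1-\eta$. We have thus defined a probability distribution with inclusion probabilities $p$ and $r_{jl}$, as required.

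*Step 4: Parts 2 and 4.* Write points $z_1,\dots,z_J\in\Sigma$ as $z_t=\mathbf 1\otimes v_t+f_{j(t)}\otimes v_t'$. Put $v=\sum_tv_t$ and $u_j=\sum_{t:\,j(t)=j}v'_t$, and let $H$ be the Gram matrix of the $u_j$. Then
$$\Big|\sum_tz_t\Big|^2=|v|^2+\operatorname{tr}(HG).$$
If $\chi$ realizes $C\in\mathcal C$, the variables $v_t+(\chi_{j(t)}-p)v_t'$ couple the $\nu_{z_t}$ with value $|v|^2+\operatorname{tr}(HC)$. So (3.1) follows from (A.6) for this $H$.

If $d\le n-2$, then $H$ has rank at most $n-2$, and Step 3 applies. If $J\le n-1$, then some $u_j$ vanishes. Subtract from the remaining $(n-1)\times(n-1)$ block of $H$ its smallest eigenvalue times the identity. The new matrix is positive semidefinite of rank at most $n-2$. The value $\operatorname{tr}(H(C-G))$ is unchanged, because $C-G$ has zero diagonal, so Step 3 applies again. Proposition 3.1 now gives both parts. ∎

### Proof of Proposition 3.2

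The inclusion $\mathsf B\subseteq\mathsf T$ is part of Proposition 2.1. As in Section 3, we may assume $\kappa=1$ for the frame maps considered below. For a resampling map, each $z\in\Sigma$ is an $\mathbb R^d$-valued random variable on the probability space $T$, with law $\nu_z$. Any $z_1,\dots,z_J$ therefore form a coupling with value $|\sum_jz_j|^2$. This gives (3.1), so $\mathsf R\subseteq\mathsf B$.

Let $m<3d$ and $\Phi\in\mathsf T$, so that $\dim V\le2$. If $\mathcal E=\{0,\mathbf 1\}$, take $T$ to be a single point. Otherwise some event $e$ gives an orthogonal basis $e,\mathbf 1-e$, which identifies $V$ with $L^2$ of a two-point space. For any event $e'$, acuteness makes $e'$ and $\mathbf 1-e'$ nonnegative functions. They are orthogonal and sum to one, so they are indicators. Hence $\mathsf R=\mathsf B=\mathsf T$.

Let $m<d(d+2)$ and $\Phi\in\mathsf B$, so that $\dim V\le d+1$. For any finite set of events, the vectors $f_j$ lie in $\mathbf 1^\perp$, so $G$ has rank at most $d$. By Proposition 3.1 and Lemma A.2, these events are realized by distinct indicators in a function space of dimension at most $\dim V$. Such a space contains at most $2^{\dim V}$ indicators, because its elements are determined by their values at $\dim V$ or fewer suitably chosen points. Thus $\mathcal E$ is finite. Applying Lemma A.2 to all of $\mathcal E$ shows that $\Phi\in\mathsf R$.

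Finally, embedding the outcome space in a larger one preserves frame maps and, by (2.2), does not affect barycentric fits. Proposition 4.1 therefore gives $\Psi_3\in\mathsf T\setminus\mathsf B$ for every $m\ge3d$, and $\Psi_{d+2}\in\mathsf B\setminus\mathsf R$ for every $m\ge d(d+2)$. ∎
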